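# The limits of closed-form pricing with Bayesian updates from online reviews

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who learns about a new product from like/dislike reviews should withdraw it once the belief in its quality drops below a threshold $x^*$. Correa, Mari and Xia express $x^*$ through series of generalized Catalan numbers, and they obtain a closed form when a like and a dislike cancel exactly. We determine how far beyond this symmetric case a closed form can exist. Let $\gamma$ be the ratio between the evidence carried by a like and by a dislike, and view $x^*$ as a function of the discount factor. If $\gamma=A/B$ in lowest terms, then $x^*$ is algebraic of degree exactly $\binom{A+B}{A}$, and it is expressible by radicals for exactly five values of $\gamma$. Our main result is that, for every irrational $\gamma$, the threshold satisfies no algebraic differential equation. The same proof applies to the series counting lattice paths on one side of a line through the origin, for every irrational slope.

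## 1 Introduction

Every sale on a platform with reviews produces both a payment and a piece of public information. A seller may therefore accept losses on a poorly rated product, in the hope that later reviews will restore its reputation. The interplay between prices and reviews has been studied in several models [8, 12], in which exact optimal policies are usually hard to obtain.

Correa, Mari and Xia [7] proposed a model that is simple enough for an exact analysis. The optimal dynamic policy is described by one number, the stopping prior $x^*$. They write this number in terms of infinite series, whose coefficients count lattice paths and form what they call *Catalan's quadrilateral*. They point out that a closed expression is available in the symmetric case. In all other cases they truncate the series.

In this paper we ask whether a better analysis could sum these series, and we show that it almost never can. For instance, suppose that a good product is liked with probability $3/4$ and a bad one with probability $1/2$. Then $x^*$ cannot be obtained from the discount factor by any finite combination of algebraic, elementary, hypergeometric, elliptic or modular functions, even if antiderivatives and inverse functions are allowed.

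## 2 Preliminaries

### 2.1 The model

We recall the model of [7].

**Product.** Each unit costs $c$ to produce. A buyer likes a good product with probability $p$ and a bad one with probability $q$, where $0<q<c<p<1$. The prior probability that the product is good is $x$. We write $\mathbb P_r$ and $\mathbb E_r$ when reviews are independent and each is a like with probability $r$.

**Priors.** Set
$$a=\log\frac pq,\qquad b=\log\frac{1-q}{1-p},\qquad \gamma=\frac ab,\qquad \theta=\frac b{a+b}.$$
Positivity of relative entropy gives $q<\theta<p$. If the first $t$ reviews contain $\ell$ likes and $d$ dislikes, put $Y_t=\ell-\theta t$. The updated prior $X_t$ satisfies
$$\frac{X_t}{1-X_t}=\frac x{1-x}\,e^{a\ell-bd}=\frac x{1-x}\,e^{(a+b)Y_t}.$$

**Seller's problem.** The seller charges each buyer his expected value, so a sale at prior $x$ earns $R(x)=xp+(1-x)q-c$. The discount factor is $\delta\in(0,1)$. A stopping rule $\tau$, defined on review histories, earns
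$$V_\tau(x)=\sum_{t\ge0}\delta^t\Big(x(p-c)\,\mathbb P_p(\tau>t)-(1-x)(c-q)\,\mathbb P_q(\tau>t)\Big).\tag{1}$$
The optimal revenue is $V=\sup_\tau V_\tau$, and $x^*=x^*(\delta)$ is its largest zero.

**Catalan's quadrilateral.** Let $C_0^{a,b}(\ell,d)$ be the number of sequences of $\ell$ likes and $d$ dislikes along which $Y_t$ is never negative. Define
$$W_r(\delta)=\sum_{\ell,d\ge0}C_0^{a,b}(\ell,d)\,r^\ell(1-r)^d\delta^{\ell+d},\qquad \Omega=\frac{W_q}{W_p}.$$
The series called $\Phi(r)$ in [7] is $(r-c)W_r$. The coefficient of $\delta^t$ in $W_r$ is $\mathbb P_r(Y_1,\dots,Y_t\ge0)$, so the Sparre Andersen identity [10, Section XII.7] gives
$$W_r(\delta)=\exp\Big(\sum_{t\ge1}\frac{\delta^t}t\,\mathbb P_r(Y_t\ge0)\Big).\tag{2}$$

Our first lemma combines (2) with the formula for $x^*$ in [7, Section 5]. Formulas of this kind go back to Keener [14].

**Lemma 1.** *Every rule that sells when $X_t>x^*$ and stops when $X_t<x^*$ is optimal. With $\eta_t=\mathbb P_q(Y_t\ge0)+\mathbb P_p(Y_t<0)$, we have*
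$$\frac{x^*}{1-x^*}=\frac{c-q}{p-c}\,\Omega(\delta),\qquad \Omega(\delta)=(1-\delta)\exp\Big(\sum_{t\ge1}\frac{\eta_t\delta^t}t\Big).\tag{3}$$
*Moreover, $\Omega'<0$ on $(0,1)$.*

*Proof.* Let $U$ be the supremum of $V_\tau$ over rules with $\tau\ge1$, so that $V=\max(0,U)$. By (1), these $V_\tau$ are affine in $x$, with slopes between $p-q$ and $(p-q)/(1-\delta)$. Hence $U$ is continuous and strictly increasing. Since $U(0)<0<U(1)$, its unique zero is $x^*$. The rules in the statement always attain the maximum in the Bellman equation. Rewards are bounded and discounted, so these rules are optimal.

Starting from $x^*$, it is thus optimal to stop when $Y_t$ first becomes negative. This gives
$$0=x^*(p-c)W_p-(1-x^*)(c-q)W_q,$$
and (3) follows from (2). Finally, $\eta_t$ is the sum, over all sequences of $t$ reviews, of the smaller of the two likelihoods. Therefore $\eta_t\le1$ and $\eta_1=1-p+q<1$, so $\delta\Omega'/\Omega=\sum_{t\ge1}(\eta_t-1)\delta^t<0$. ∎

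### 2.2 Our Results

We use a generous notion of closed form.

**Definition 2.** An analytic function $f$ is *differentially algebraic* if $P(z,f,f',\dots,f^{(J)})=0$ for some $J$ and some nonzero complex polynomial $P$. Otherwise it is *hypertranscendental*.

All the functions listed in the introduction are differentially algebraic. We need two standard facts [16, 17].

- The class is closed under arithmetic operations, differentiation, integration, composition and inversion.
- If $f$ is in the class, then $\mathbb C(f,f',f'',\dots)$ has finite transcendence degree over $\mathbb C$. In particular, $P$ can be chosen independent of $z$.

**Theorem 3.** *Fix $0<q<c<p<1$.*

1. *If $\gamma=A/B$ in lowest terms, then $x^*(\delta)$ is algebraic over $\mathbb C(\delta)$, of degree exactly $\binom{A+B}A$. It is expressible by radicals if and only if $\gamma\in\{\frac13,\frac12,1,2,3\}$.*
2. *If $\gamma$ is irrational, then $x^*(\delta)$ is hypertranscendental. It extends meromorphically to the disc $|\delta|<1/\rho$, where $\rho=(q/\theta)^\theta\big((1-q)/(1-\theta)\big)^{1-\theta}$, and the circle $|\delta|=1/\rho$ is a natural boundary.*

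Neither of the two series that make up $x^*$ can be summed on its own.

**Theorem 4.** *Let $a,b>0$ have irrational ratio. Then $W_r$ is hypertranscendental for every $r\in(0,1)$ other than $\theta$. In particular, so is the counting series*
$$\sum_{\ell,d\ge0}C_0^{a,b}(\ell,d)\,z^{\ell+d}=W_{1/2}(2z).$$

Section 4 treats rational $\gamma$ by adapting known methods. The main work is in Section 5, where we prove that a family of integrals is hypertranscendental. Section 6 deduces Theorem 3(2) and Theorem 4. In Section 7 we show that, for irrational $\gamma$, the revenue $V$ is not even differentiable on any interval where it is positive.

### 2.3 The Bandits Connection

As observed in [7], the seller faces a Bernoulli arm with a two-point prior. The Gittins index of this arm at prior $x\in(0,1)$ is the cost $c$ for which $x=x^*$. By (3), it equals
$$\frac{xp+(1-x)q\,\Omega(\delta)}{x+(1-x)\,\Omega(\delta)}.$$
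Like $x^*$, this is an invertible Möbius transformation of $\Omega$. Hence Theorem 3 also classifies the Gittins index as a function of the discount factor.

## 3 Related work

Discounted Bernoulli bandits are classical; see Berry and Fristedt [4]. For two simple hypotheses, Kakigi [13] gives explicit solutions in special cases. Keener [14] expresses the optimal threshold through ladder variables and Spitzer series. These papers and [7] provide representations of the threshold, whereas we show when no closed form can replace them.

The picture is different in continuous time. The single-agent threshold is algebraic in the discount rate for the Brownian model of Bolton and Harris [5]. For the Poisson model of Keller and Rady [15], it is obtained by inverting an elementary function. Both thresholds are differentially algebraic, so Theorem 3 separates discrete reviews from these models.

For lattice paths bounded by a line of rational slope, algebraicity follows from the kernel method; see Banderier and Flajolet [2] and Banderier and Wallner [3]. Bousquet-Mélou [6] used Galois theory to prove that the series of excursions with coprime steps $+A$ and $-B$ has degree $\binom{A+B}A$. Theorem 3(1) adapts her result to a different function of the same roots. The paper [3] also announces a companion article on irrational slopes, which we have not seen.

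Our natural boundary argument follows Hecke's treatment of $\sum_n\{n\theta\}z^n$ [11]. A natural boundary excludes algebraic functions and solutions of linear differential equations with polynomial coefficients. It does not exclude nonlinear equations, as theta functions show.

Hypertranscendence results for walks, such as those of Dreyfus, Hardouin, Roques and Singer [9], typically start from a difference equation; see also [1]. We know of no such equation for an arbitrary irrational slope, and we work directly with the singularities. The device of isolating one dominant monomial in a differential polynomial is classical. To our knowledge, the hypertranscendence statements of Theorems 3 and 4 are new.

## 4 An Algebraic Approach

Let $\gamma=A/B$ in lowest terms, and put $n=A+B$ and $\sigma=e^{a/A}>1$. Then $p=q\sigma^A$ and $1-p=(1-q)\sigma^{-B}$. The walk $nY_t$ has steps $+A$ and $-B$. Define
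$$\mathcal K_r(u)=u^B-\delta(ru^n+1-r).$$
For $\delta\in(0,1)$, Rouché's theorem shows that $\mathcal K_r$ has exactly $B$ roots in $|u|<1$.

**Lemma 5.** *If $u_1,\dots,u_B$ are the roots of $\mathcal K_q$ in $|u|<1$, then*
$$\Omega=\prod_{j=1}^B\frac{1-u_j}{1-u_j/\sigma}.$$

*Proof.* We use the kernel method. For $|u|\le1$, let
$$S(u)=\sum_{t\ge0}\delta^t\,\mathbb E_r\big[u^{nY_t};\,Y_1,\dots,Y_t\ge0\big].$$
Appending one step shows that $S(u)$ is obtained from $1+\delta\big(ru^A+(1-r)u^{-B}\big)S(u)$ by deleting the terms with exponents $-B,\dots,-1$. Thus $\mathcal K_rS$ is a monic polynomial of degree $B$. Its roots must be the $B$ roots of $\mathcal K_r$ in the unit disc.

Evaluating at $u=1$, we see that $(1-\delta)W_r$ is the product of $1-u$ over these roots. Since $\mathcal K_p(u)=\sigma^{-B}\mathcal K_q(\sigma u)$, the roots for $r=p$ are the numbers $u_j/\sigma$. ∎

*Proof of Theorem 3(1).* The roots of $\mathcal K_q$ are the preimages of $\delta$ under the rational map $f(u)=u^B/(qu^n+1-q)$, which has degree $n$. The Galois group of $\mathcal K_q$ over $\mathbb C(\delta)$ is the monodromy group of $f$, and it is transitive.

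The poles of $f$ are simple, and $f(0)=f(\infty)=0$. The critical points other than $0$ and $\infty$ are the $n$ solutions of $u^n=B(1-q)/(Aq)$. They are simple, and their images are distinct because $\gcd(B,n)=1$. The loops around these $n$ images act as transpositions. They generate the group, since the only other possible branch point is $0$. A transitive group generated by transpositions is the full symmetric group $\mathfrak S_n$.

By Lemma 5, the stabilizer of $\Omega$ contains $\mathfrak S_B\times\mathfrak S_A$. This subgroup is maximal, because either $A\ne B$ or $A=B=1$. Exchanging $u_1$ with a root outside $\{u_1,\dots,u_B\}$ changes the product, because $u\mapsto(1-u)/(1-u/\sigma)$ is injective and no factor vanishes. So the stabilizer is exactly $\mathfrak S_B\times\mathfrak S_A$, and $\Omega$ has degree $\binom nA$.

The action of $\mathfrak S_n$ on subsets of size $B$ is faithful. Hence the Galois closure of $\mathbb C(\delta,\Omega)=\mathbb C(\delta,x^*)$ has group $\mathfrak S_n$. This group is solvable exactly when $n\le4$. ∎

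The degree is also large for individual instances with rational data.

**Corollary 6.** *Let $A,B$ be coprime, let $q=(2^B-1)/(2^{A+B}-1)$ and $p=2^Aq$, and let $c\in(q,p)$ be rational. For a dense set of rational $\delta\in(0,1)$, the number $x^*$ has degree $\binom{A+B}A$ over $\mathbb Q$.*

*Proof.* Here $\gamma=A/B$ and $\sigma=2$. By Hilbert's irreducibility theorem [18, Chapter 3], $\mathcal K_q$ has Galois group $\mathfrak S_n$ over $\mathbb Q$ for a dense set of rational $\delta$. For these values the stabilizer argument applies unchanged. ∎

## 5 An Analytic Approach

In this section $\theta\in(0,1)$ is any irrational number. We write $e(y)=e^{2\pi iy}$ and $\langle k\rangle=\max(1,|k|)$, and $\|y\|$ is the distance from $y$ to $\mathbb Z$. The notation $f\ll g$ means $|f|=O(g)$, and $f\asymp g$ means $f\ll g\ll f$. Let
$$\varphi(\xi)=\mathbb E_\theta\,e(-\xi Y_1)=e(\theta\xi)\big(1-\theta+\theta e(-\xi)\big).$$
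With $v=2\pi^2\theta(1-\theta)$ and $k\in\mathbb Z$, we have
$$\varphi(\xi+k)=e(k\theta)\varphi(\xi),\qquad|\varphi(\xi)|^2=1-4\theta(1-\theta)\sin^2\pi\xi,\qquad\varphi(\xi)=1-v\xi^2+O(|\xi|^3).\tag{4}$$

Call a complex rational function $h$ *admissible* if it has no real pole and $\xi^2h(\xi)\to1$ as $|\xi|\to\infty$.

**Proposition 7.** *For every admissible $h$, the function*
$$G(w)=\int_{\mathbb R}\frac{h(\xi)\,d\xi}{1-e^{-2\pi w}\varphi(\xi)},\qquad\operatorname{Re}w>0,$$
*is hypertranscendental. It has no meromorphic continuation across any segment of the imaginary axis.*

We first show that $G$ has a square-root singularity of weight about $k^{-2}$ at each point $ik\theta$. The proof then splits into two cases. If $\theta$ is badly approximable, we find points at which different derivatives of $G$ are governed by different singularities. Otherwise, we magnify $G$ until the singularities become isolated, and we use monodromy.

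### 5.1 The singularities

By (4), cutting the integral into unit intervals gives
$$G(w)=\sum_{k\in\mathbb Z}T_k(w-ik\theta),\qquad T_k(w)=\int_{-1/2}^{1/2}\frac{h(k+\xi)\,d\xi}{1-e^{-2\pi w}\varphi(\xi)}.\tag{5}$$
Each $T_k$ has period $i$. The sum converges locally uniformly, so it can be differentiated termwise.

**Lemma 8.** *Fix $j\ge0$ and let $s=j+\frac12$. For $0<\operatorname{Re}w\le1$ and $|\operatorname{Im}w|\le\frac12$, the following hold uniformly in $k$.*

*(a) $T_k^{(j)}(w)\ll\langle k\rangle^{-2}|w|^{-s}$.*

*(b) $w^sT_k^{(j)}(w)=\kappa_jh(k)+o(\langle k\rangle^{-2})$ as $w\to0$, for a constant $\kappa_j\ne0$.*

*(c) If $h(\xi)=O(\xi^4)$ at $0$, then $T_0'''(w)\ll|w|^{-3/2}$.*

*Proof.* Let $y=e^{-2\pi w}\varphi(\xi)$ with $|\xi|\le\frac12$. By (4), $|1-y|\ge1-|\varphi(\xi)|\gg\xi^2$. Consequently
$$|w|\ll|1-e^{-2\pi w}|\le|1-y|+|1-\varphi(\xi)|\ll|1-y|.$$
Together, these bounds give
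$$|1-y|\gg|w|+\xi^2.\tag{6}$$
The $j$-th derivative of $1/(1-y)$ in $w$ is $(-2\pi)^j\Pi_j(y)/(1-y)^{j+1}$, where $\Pi_j$ is a polynomial with $\Pi_j(1)=j!$. Parts (a) and (c) now follow by integrating $(|w|+\xi^2)^{-j-1}$ and $\xi^4(|w|+\xi^2)^{-4}$ over $\mathbb R$.

For (b), note that $h(k+\xi)-h(k)\ll\langle k\rangle^{-2}|\xi|$. By (6), replacing $h(k+\xi)$ with $h(k)$ changes $T_k^{(j)}(w)$ by $O\big(\langle k\rangle^{-2}|w|^{-j}\log(1/|w|)\big)$, which is negligible. What remains is $h(k)$ times an integral that does not depend on $k$.

In that integral, substitute $\xi=|w|^{1/2}u$. Let $w\to0$ along any sequence for which $w/|w|$ has a limit $\omega$, possibly $\pm i$. Then $(1-y)/|w|\to2\pi\omega+vu^2$. By (6) and dominated convergence, $|w|^s$ times the integral tends to
$$(-2\pi)^jj!\int_{\mathbb R}\frac{du}{(2\pi\omega+vu^2)^{j+1}}=\kappa_j\,\omega^{-s},$$
where $\kappa_j\neq0$ is the value of the left side at $\omega=1$. This equality holds for $\omega>0$ by scaling, and on $\mathbb C\setminus(-\infty,0]$ by analytic continuation. Compactness of the set of directions gives (b). ∎

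When we apply the lemma to term $k$ of (5), the role of $|w|$ is played by
$$\Delta_k(w)=\operatorname{dist}(w-ik\theta,\,i\mathbb Z)\asymp\operatorname{Re}w+\|\operatorname{Im}w-k\theta\|.$$

### 5.2 Badly approximable slopes

**Lemma 9.** *Suppose that $k\|k\theta\|\ge\beta>0$ for all $k\ge1$. Then, for every $m\ge1$, the functions $G'',G''',\dots,G^{(m+1)}$ are algebraically independent over $\mathbb C$.*

*Proof.* We construct points $w_N$ at which these derivatives grow like powers of $N$ with rationally independent exponents. Implied constants do not depend on $N$.

**The exponents.** Choose $0=\alpha_0<\alpha_1<\dots<\alpha_{m+1}$ such that
$$t_\nu:=\frac{2(\alpha_\nu-\alpha_{\nu-1})}{\alpha_{\nu+1}-\alpha_\nu}\in\Big(\nu+\frac12,\ \nu+\frac32\Big)\qquad(1\le\nu\le m).$$
Choosing the successive differences in turn shows that these conditions define a nonempty open set. We may therefore take $\alpha_1,\dots,\alpha_{m+1}$ linearly independent over $\mathbb Q$.

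For $0\le\nu\le m$, put $E_\nu(s)=s\alpha_{\nu+1}-2\alpha_\nu$. Then
$$E_\nu(s)-E_{\nu-1}(s)=(\alpha_{\nu+1}-\alpha_\nu)(s-t_\nu).$$
Hence, if $s=\mu+\frac32$ with $1\le\mu\le m$, the maximum of $E_\nu(s)$ is attained only at $\nu=\mu$. Its value is
$$E_\mu^*=\big(\mu+\tfrac32\big)\alpha_{\mu+1}-2\alpha_\mu.$$
The numbers $E_1^*,\dots,E_m^*$ are linearly independent over $\mathbb Q$, since $\alpha_{\mu+1}$ occurs in $E_\mu^*$ and in none of the earlier ones.

**The points.** Let $N$ be large. For $1\le\nu\le m$, Dirichlet's theorem gives an integer $1\le Q_\nu\le N^{\alpha_\nu}$ with $\|Q_\nu\theta\|\le N^{-\alpha_\nu}$. By the hypothesis, $Q_\nu\ge\beta N^{\alpha_\nu}$ and $\|Q_\nu\theta\|\ge\beta N^{-\alpha_\nu}$. Set
$$k_0=0,\qquad k_\nu=Q_1+\dots+Q_\nu,\qquad\varepsilon=N^{-\alpha_{m+1}},\qquad w_N=\varepsilon+ik_m\theta.$$
For $\nu<m$, the summand $Q_{\nu+1}\theta$ dominates $(k_m-k_\nu)\theta$ modulo $1$, so
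$$\tfrac\beta2N^{-\alpha_{\nu+1}}\le\|(k_m-k_\nu)\theta\|\le2N^{-\alpha_{\nu+1}}.\tag{7}$$
Thus $\langle k_\nu\rangle\asymp N^{\alpha_\nu}$ and $\Delta_{k_\nu}(w_N)\asymp N^{-\alpha_{\nu+1}}$ for all $0\le\nu\le m$.

Fix $j\ge2$, let $s=j+\frac12$, and differentiate (5) $j$ times at $w_N$. By Lemma 8(b), term $k_\nu$ has modulus $\asymp N^{E_\nu(s)}$ for $\nu\ge1$. By Lemma 8(a), term $k_0$ is $\ll N^{E_0(s)}$.

**The other terms.** We claim that
$$\|(k-k_m)\theta\|\gg1/|k|\qquad\text{for }k\notin\{k_0,\dots,k_m\}.\tag{8}$$
Let $\nu\le m$ be the largest index with $|k|\ge\frac\beta8N^{\alpha_\nu}$; the index $0$ always qualifies. Then $k_\nu\ll|k|$, so
$$\|(k-k_\nu)\theta\|\ge\frac{\beta}{|k-k_\nu|}\gg\frac1{|k|}.$$
This proves (8) if $\nu=m$. If $\nu<m$, then $|k-k_\nu|\le\frac\beta4N^{\alpha_{\nu+1}}$, and hence $\|(k-k_\nu)\theta\|\ge4N^{-\alpha_{\nu+1}}$. By (7) we get $\|(k-k_m)\theta\|\ge\frac12\|(k-k_\nu)\theta\|$, and (8) follows again.

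Now consider the indices in (8) with $H\le|k|<2H$, where $H$ is a power of two. Modulo $1$, the points $(k-k_m)\theta$ are $\beta/(4H)$-separated, and they lie at distance $\gg1/H$ from $0$. By Lemma 8(a), they contribute
$$\ll H^{-2}\sum_{n\ge1}\Big(\varepsilon+\frac nH\Big)^{-s}\ll\min\big(H^{s-2},\,H^{-1}\varepsilon^{1-s}\big).$$
We use the first bound for $H\le1/\varepsilon$ and the second for $H>1/\varepsilon$. As $s>2$, the total is $\ll\varepsilon^{2-s}$. This is $o(N^{E_m(s)})$, because $\alpha_m<\alpha_{m+1}$.

**Conclusion.** For $j=\mu+1$, term $k_\mu$ dominates the sum of all the others. Therefore
$$|G^{(\mu+1)}(w_N)|\asymp N^{E_\mu^*}\qquad(1\le\mu\le m).$$
Distinct monomials in these derivatives grow with distinct exponents. So in any nonzero polynomial one monomial dominates, and the polynomial does not vanish at $w_N$ for large $N$. ∎

### 5.3 The remaining slopes

Here the magnified limit will be
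$$F(w)=\sum_{n\in\mathbb Z\setminus\{0\}}f_n(w),\qquad f_n(w)=n^{-2}(w-in)^{-7/2},\qquad\operatorname{Re}w>0.$$

**Lemma 10.** *Suppose that $\inf_{k\ge1}k\|k\theta\|=0$ and that $h(\xi)=O(\xi^4)$ at $0$. There is a sequence of integers $Q\to\infty$ such that, with $\varepsilon=\|Q\theta\|$,*
$$Q^2\varepsilon^{7/2}G'''(\varepsilon w)\longrightarrow\kappa_3F(w)$$
*uniformly on compact subsets of $\operatorname{Re}w>0$.*

*Proof.* Let $Q$ run through the integers at which $k\|k\theta\|$ reaches a new minimum. Then $M:=1/(Q\varepsilon)$ tends to infinity, and
$$1/|k|\le M\|k\theta\|\qquad(0<|k|\le Q).\tag{9}$$
Write $Q\theta=Q'\pm\varepsilon$ with $Q'\in\mathbb Z$, and pass to a subsequence on which the sign is constant. The integers $Q$ and $Q'$ are coprime, since dividing by a common factor would contradict the choice of $Q$. Once $M\ge2$, it follows that
$$\|k\theta\|\ge\frac1Q-\varepsilon\ge\frac1{2Q}\qquad(0<|k|<Q).\tag{10}$$

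For $w$ in a fixed compact set, $\Delta_k(\varepsilon w)\gg\varepsilon+\|k\theta\|$. By Lemma 8(a), the contribution of term $k$ to $Q^2\varepsilon^{7/2}G'''(\varepsilon w)$ is
$$\ll Q^2\langle k\rangle^{-2}\big(1+\|k\theta\|/\varepsilon\big)^{-7/2}.\tag{11}$$
Split $\mathbb Z$ into the blocks $I_n=\{k:-Q/2<k-nQ\le Q/2\}$. By (10), the points $k\theta$ of one block are $1/(2Q)$-separated modulo $1$, and $1/(2Q)\ge\varepsilon$. For $n\neq0$ and $k\in I_n$, we also have $|k|\ge|n|Q/2$. So such a block contributes $\ll n^{-2}$, uniformly in $Q$. It therefore suffices to find the limit of each block separately.

**A fixed block $n\ne0$.** Modulo $i\mathbb Z$, we have $\varepsilon w-inQ\theta=\varepsilon(w\mp in)$. By Lemma 8(b), the contribution of $k=nQ$ tends to $\kappa_3f_{\pm n}(w)$. The other indices in the block eventually satisfy $\|k\theta\|\ge\frac1{2Q}-|n|\varepsilon\ge\frac1{4Q}$. By (11) and separation, they contribute $\ll(Q\varepsilon)^{7/2}=M^{-7/2}$.

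**The block $n=0$.** By Lemma 8(c), the index $k=0$ contributes $\ll Q^2\varepsilon^2=M^{-2}$. By (9), (10) and (11), the other indices contribute
$$\ll Q^2M^2\varepsilon^{7/2}\sum_{k\in I_0\setminus\{0\}}\|k\theta\|^{-3/2}\ll Q^{7/2}M^2\varepsilon^{7/2}=M^{-3/2}.$$

Summing the limits over $n$ gives $\kappa_3F$, for either sign. ∎

**Lemma 11.** *There is no nonzero polynomial $P$ with $P(F,F',\dots,F^{(J)})=0$.*

*Proof.* Suppose that $P$ is such a polynomial, of total degree $D\ge1$. Write $\mathbf F=(F,\dots,F^{(J)})$ and $\mathbf f_n=(f_n,\dots,f_n^{(J)})$.

Continue $F$ once around the circle $|w-in|=\frac12$, where $n\ne0$. This changes the sign of $f_n$. The sum of the other terms is holomorphic in $|w-in|<1$, so it is unchanged. The differential equation persists under continuation. Repeating the operation, we get
$$P\Big(\mathbf F-2\sum_{n\in I}\mathbf f_n\Big)=0\qquad\text{for every finite }I\subset\mathbb Z\setminus\{0\}.$$
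Let $\widetilde P\ne0$ be the symmetric $D$-linear form associated with the part of $P$ of degree $D$. Take distinct $n_1,\dots,n_D$, and sum the last identity over $I\subseteq\{n_1,\dots,n_D\}$ with signs $(-1)^{|I|}$. This $D$-fold difference kills all terms of lower degree, and it gives
$$\widetilde P(\mathbf f_{n_1},\dots,\mathbf f_{n_D})=0.$$

Now set $w=1$. We have $f_n^{(j)}(1)=f_n(1)\,b_j\,(1-in)^{-j}$, where $b_j\ne0$ does not depend on $n$. By the Vandermonde determinant, any $J+1$ of the vectors $\mathbf f_n(1)$ form a basis of $\mathbb C^{J+1}$. Choose $D$ disjoint sets of $J+1$ indices, one for each argument of $\widetilde P$. Then $\widetilde P$ vanishes on a product of bases, so $\widetilde P=0$. This is a contradiction. ∎

*Proof of Proposition 7.* By Lemma 8 and dominated convergence in (5),
$$\varepsilon^{1/2}G(\varepsilon+ik\theta)\to\kappa_0h(k)\qquad\text{as }\varepsilon\downarrow0.$$
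The limit is nonzero for all but finitely many $k$. No meromorphic function grows at this rate, and the points $ik\theta$ are dense in the imaginary axis modulo the period $i$. This proves the second assertion.

Suppose now that $G$ is differentially algebraic. Its derivatives then generate a field of finite transcendence degree, so Lemma 9 forces $\inf_kk\|k\theta\|=0$.

We first reduce to the case $h(\xi)=O(\xi^4)$. The vectors $\big(1,h(n),h'(n),h''(n),h'''(n)\big)$, for $n\in\mathbb Z$, tend to $(1,0,0,0,0)$ as $n\to\infty$. Their linear span is closed, so it contains this limit. Hence some finite linear combination of the translates $h(\xi+n)$ is admissible and is $O(\xi^4)$ at $0$. By (4), the translate $h(\xi+n)$ produces the function $G(w+in\theta)$. So the combination again produces a differentially algebraic function, and we may replace $h$ with it.

The function $G'''$ satisfies a nontrivial polynomial differential equation with constant coefficients. Each rescaled function $\kappa_3^{-1}Q^2\varepsilon^{7/2}G'''(\varepsilon w)$ of Lemma 10 then satisfies one with the same monomials. Normalize these equations so that the largest coefficient has modulus $1$, and take a subsequence along which all coefficients converge. Locally uniform convergence of holomorphic functions implies convergence of their derivatives. Thus $F$ satisfies the nonzero limit equation, contradicting Lemma 11. ∎

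## 6 Failure of Closed Forms

We return to the seller, with $\gamma$, and hence $\theta$, irrational. The link with Section 5 is a change of measure. On sequences of $t$ reviews, the likelihood ratio of $\mathbb P_r$ to $\mathbb P_\theta$ is $\rho_r^{\,t}e^{2\pi\lambda_rY_t}$, where
$$\rho_r=\Big(\frac r\theta\Big)^\theta\Big(\frac{1-r}{1-\theta}\Big)^{1-\theta},\qquad\lambda_r=\frac1{2\pi}\log\frac{r(1-\theta)}{\theta(1-r)}.$$
The number $\lambda_r$ has the sign of $r-\theta$. Since $a\theta=b(1-\theta)$, we have $\rho_p=\rho_q=\rho<1$.

Let $K$ be continuous and integrable, and suppose that $\widehat K(\xi)=\int K(y)e(\xi y)\,dy$ equals $Ch(\xi)$, with $C\ne0$ and $h$ admissible. Fourier inversion gives $\mathbb E_\theta K(Y_t)=\int\widehat K(\xi)\varphi(\xi)^t\,d\xi$. Therefore
$$\sum_{t\ge0}e^{-2\pi wt}\,\mathbb E_\theta K(Y_t)=C\,G(w).\tag{12}$$

*Proof of Theorem 3(2).* Let $K(y)=e^{2\pi\lambda_qy}$ for $y\ge0$, and $K(y)=e^{2\pi\lambda_py}$ for $y<0$. Then $\eta_t=\rho^t\,\mathbb E_\theta K(Y_t)\le\rho^t$. By (3), $\Omega$ is holomorphic and $x^*$ is meromorphic in $|\delta|<1/\rho$.

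The function $K$ is continuous and integrable, and
$$\widehat K(\xi)=\frac{\lambda_q-\lambda_p}{2\pi(\lambda_p+i\xi)(\lambda_q+i\xi)}$$
is a nonzero multiple of an admissible function. With $\delta=e^{-2\pi w}/\rho$, equations (3) and (12) give
$$\frac{\delta\,\Omega'(\delta)}{\Omega(\delta)}+\frac1{1-\delta}=\sum_{t\ge0}\eta_t\delta^t=C\,G(w).$$
If $x^*$ were differentially algebraic, then $\Omega$ and $G$ would be too. If $x^*$ continued meromorphically across an arc of the circle, then $G$ would continue across a segment of the imaginary axis. Proposition 7 excludes both. ∎

For a single series $W_r$, the corresponding function $K$ has a jump. A rotation of the variable removes it.

*Proof of Theorem 4.* Let $K_r(y)=e^{2\pi\lambda_ry}\mathbf 1_{y\ge0}$ if $r<\theta$, and $K_r(y)=e^{2\pi\lambda_ry}\mathbf 1_{y<0}$ if $r>\theta$. Put $g(z)=\sum_{t\ge0}z^t\,\mathbb E_\theta K_r(Y_t)$. By (2),
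$$\frac{\delta W_r'(\delta)}{W_r(\delta)}=\begin{cases}g(\rho_r\delta)-1&\text{if }r<\theta,\\[2pt] \dfrac{\delta}{1-\delta}-g(\rho_r\delta)&\text{if }r>\theta.\end{cases}$$
Suppose that $W_r$ is differentially algebraic. Then so are $g(z)$ and $g(z)-g(e(-\theta)z)$.

Since $Y_t+\theta t$ is an integer, $e(-\theta t)=e(Y_t)$. Hence
$$g(z)-g(e(-\theta)z)=\sum_{t\ge0}z^t\,\mathbb E_\theta K(Y_t),\qquad K(y)=K_r(y)\big(1-e(y)\big).$$
This $K$ is continuous and integrable, and
$$\widehat K(\xi)=\widehat K_r(\xi)-\widehat K_r(\xi+1)=\frac{\pm i}{2\pi(\lambda_r+i\xi)(\lambda_r+i\xi+i)}.$$
As $\lambda_r\ne0$, this is a nonzero multiple of an admissible function. By (12), the corresponding $G$ is differentially algebraic, which contradicts Proposition 7. ∎

## 7 Extension

We finally turn from the threshold to the revenue. The obstruction here is more elementary, since ties between selling and stopping create corners.

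**Proposition 12.** *Let $\gamma$ be irrational. For fixed $\delta$, the revenue $V$ fails to be differentiable in $x$ on a dense subset of $(x^*,1)$. For fixed $x\in(0,1)$, it fails to be differentiable in $\delta$ on a dense subset of $\{\delta:x>x^*(\delta)\}$.*

*Proof.* Call $(x_0,\delta_0)$ a *tie* if $x_0>x^*(\delta_0)$ and some $\ell$ likes and $d$ dislikes move the prior from $x_0$ exactly to $x^*(\delta_0)$. The numbers $bd-a\ell$ with $\ell,d\ge0$ are dense in $\mathbb R$ (see [7, Proposition 2]). By Lemma 1, $x^*$ is continuous and strictly decreasing in $\delta$. So ties are dense in both sets of the statement.

Fix a tie, and let $\mathcal H$ be the history made of $\ell$ likes followed by $d$ dislikes. Along $\mathcal H$, the prior exceeds $x^*(\delta_0)$ until the last review. Let $\tau$ stop when the prior started from $x_0$ first falls strictly below $x^*(\delta_0)$. Let $\tau'$ be the same rule, except that it stops at the end of $\mathcal H$. Both rules are optimal at $(x_0,\delta_0)$, by Lemma 1.

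Keep the two rules fixed as functions of the history. By (1), at any $(x,\delta)$ we have
$$V_\tau-V_{\tau'}=\delta^{\ell+d}(1-x)(p-c)\,\mathbb P_q(\mathcal H)\,W_p(\delta)\left[\frac x{1-x}e^{a\ell-bd}-\frac{c-q}{p-c}\,\Omega(\delta)\right].$$
The bracket vanishes at the tie, and both of its partial derivatives are positive. Thus, in each variable, $V$ lies above two smooth functions that touch it at the tie with different slopes. It cannot be differentiable there. ∎

Two questions remain open. For irrational $\gamma$, our results concern $x^*$ as a function, and they do not decide whether its value at a given rational $\delta$ is transcendental. Also, Theorem 4 concerns paths that start on the boundary line. The revenue from a general static price involves paths that start away from the line, and our proof does not cover those series.
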